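# Order-Optimal Estimation and Soft Landing on a Moving Platform with Exact Inertial Measurements and a Noisy Bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements and persistently exciting motion, two inertial measurement units (IMUs) and a camera allow a UAV to estimate its state relative to a moving platform exponentially fast. This paper determines how much of that rate survives white bearing noise of intensity $\sigma^2$. The IMUs remain exact, the UAV commands its acceleration, and the deck is a plane whose tilt stays bounded away from $90^\circ$.

For every guidance law, every observer and almost every initial position, the UAV almost surely either hits the deck or has position error at least $\exp(-O(t/(\sigma^2\log t)))$ at all large integer times. This order of the exponent is attained with high probability when the deck normal is measured exactly and is not constant.

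We also show that touching down at speed at most $\varepsilon$, with failure probability at most $\delta$, takes time $\Theta(\sigma^2L\log(L/\delta))$, where $L=\log(1/\varepsilon)\to\infty$ and $e^{-L^2}\le\delta\le1/2$. The lower bound holds even if thrust is unlimited and only the initial height is unknown. A law with bounded acceleration matches it for bounded platform signals and any compact set of initial states above the deck. That law needs neither the normal measurement nor any excitation of the platform.

**Keywords:** Nonlinear observers, fundamental limitations, bearing measurements, dual control, UAV landing.

## 1 Introduction

A UAV landing on a moving platform needs its position and velocity relative to the deck. Bouazza, Melis, Berkane, Mahony and Hamel [1] estimate them from an IMU on each vehicle, the bearing to the deck center and the deck normal. When the bearing and the normal are persistently exciting, their cascade observer is almost globally asymptotically and locally exponentially stable. Melis et al. [2] remove the normal measurement under a joint excitation condition on the bearing and the platform acceleration. They use a linear parametrization in $\mathbb R^{15}$ that also underlies Martinelli's closed-form solution [3]. These guarantees concern exact measurements, and [1] leaves the closed landing loop for future work.

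For noisy bearings, trajectories have been designed to improve Fisher information or observability [4, 5], and to shorten the flight to a radio beacon [6]. Landing has a further feature: a fixed angular error corresponds to a smaller position error as the range decreases. Magnifying the remaining error in this way gives exponential convergence in feedback coding [7] and noisy bisection [8]. In noisy binary search, $O(L+\log(1/\delta))$ queries give accuracy $e^{-L}$, and the $L\log(L/\delta)$ cost of verifying each step separately can be avoided [9]. One might therefore expect a suitable approach trajectory to preserve the exponential rate of [1] under noise.

We prove that no trajectory does so without hitting the deck, and we find the optimal order. The only noise in our model is white noise on the bearing, and the deck tilt is bounded. The best exponent is then of order $t/\log t$, and the least time for a soft landing is of order $\sigma^2L\log(L/\delta)$, under the conditions stated in Theorems 1–3. A search algorithm can overshoot and return, whereas a UAV risks a collision at each of $L$ scales of height. To our knowledge, matching bounds for bearing-based landing were not known.

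The lower bound adds up risks over scales, in the spirit of Farrell's iterated-logarithm bound for sequential tests [10]. The construction is a set-membership observer [11] that advances only as far as its confidence set allows, as in safe exploration [12]. Its analysis borrows the volume of an inflated convex set from contextual search [13]. This potential replaces uniform observability, so the landing succeeds even if the relative yaw never becomes observable.

Section 2 collects notation and two tools, and Section 3 states the model. Section 4 proves the lower bounds, Section 5 gives the construction, and Section 6 concludes. The Appendix contains the proofs of all lemmas.

## 2 Preliminary Material

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $|\mathcal A|$ is the Lebesgue measure of $\mathcal A\subset\mathbb R$. For $y$ in the unit sphere $\mathrm S^2$, let $\pi_y=I_3-yy^\top$. The matrix $\omega^\times$ represents the cross product with $\omega$. For a set $K$, write $K-K=\{a-b:a,b\in K\}$. The width of $K$ in a unit direction is the length of its projection on that direction. We repeatedly use

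$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|a\|}.\tag{1}$$

### 2.2 Change of measure and convex cuts

The first tool is a standard consequence of Girsanov's theorem [14, §3.5]. Let $y,y'$ be bounded non-anticipative functionals of an observed path $Y$, with filtration $\mathcal F_t$. Let $\mathbb P$ and $\mathbb P'$ be the laws under which $Y-\int y\,dt$ and $Y-\int y'\,dt$, respectively, are standard Brownian motions. Set $I(t)=\frac12\int_0^t\|y-y'\|^2ds$.

**Lemma 1.** *Let $\tau$ be a bounded stopping time and $a,J>0$. If $E\in\mathcal F_\tau$ and $I(\tau)\le J$ on $E$, then*
$$\mathbb P(E)\le e^{J+a}\,\mathbb P'(E)+e^{-a^2/(4J)}.$$

The second tool is a version of the volume argument in [13].

**Lemma 2.** *Let $K_1\supset K_2\supset\cdots$ be nonempty compact convex subsets of a ball of radius $4$ in a 15-dimensional Euclidean space, and let $b>0$. Call $k$ a $b$-cut if, in some direction, $K_k$ has width $b'\ge b$ and $K_{k+1}$ has width at most $b'/60$. There are at most $15\log_2(1+480/b)$ such indices.*

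## 3 Problem description

As in [1], the UAV ($B$) and the platform ($T$) obey
$$\dot Q_\bullet=Q_\bullet\omega_\bullet^\times,\qquad \ddot p_\bullet=Q_\bullet a_\bullet+g,\qquad \bullet\in\{B,T\},$$
where $g$ is the gravity vector. The UAV receives the angular velocities $\omega_\bullet$ and specific accelerations $a_\bullet$ exactly and without delay.

Align the inertial axes with the initial UAV axes, so that $Q_B$ is known. The control input is $u=Q_Ba_B$. With $p=p_B-p_T$, the relative position and velocity of [1] are $Q_B^\top p$ and $Q_B^\top\dot p$, so it is equivalent to estimate $p$ and $\dot p$.

Let $\dot Z=Z\omega_T^\times$ with $Z(0)=I_3$. Then $Q_T=GZ$ for an unknown constant $G\in\mathbf{SO}(3)$. Following [2, 3], regard the initial state $\theta=(p_0,v_0,G)$ as a vector in $\mathbb R^{15}$. Gravity cancels, and

$$p(t)=U(t)+\Phi(t)\theta,\tag{2}$$

where
$$U(t)=\int_0^t(t-s)u(s)\,ds,\qquad \Phi(t)\theta=p_0+tv_0-G\int_0^t(t-s)Z(s)a_T(s)\,ds.$$
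Both $U(t)$ and the linear map $\Phi(t)$ are known at time $t$.

The deck is the plane through $p_T$ with normal $n=Q_Te_3$, oriented toward the side from which its markers are visible. The height and the contact time are
$$h=n^\top p,\qquad \tau=\inf\{t:h(t)\le0\}.$$

The camera supplies

$$dY=y\,dt+\sigma\,dW,\qquad y=p/\|p\|,\tag{3}$$

where $\sigma>0$ and $W$ is a standard Brownian motion in $\mathbb R^3$. The noise is isotropic, so (3) has the same form in the body frame.

**Assumption 1.** The signals $\omega_T,a_T$ are deterministic and continuous, and for all $t\ge 0$,
$$\|\omega_T\|\le\Omega,\qquad\|a_T\|\le A,\qquad n^\top\nu\ge\gamma.$$
The initial state lies in a compact set $\Theta$ on which $h(0)>0$. The direction $\nu\in\mathrm S^2$, the constants $\Omega,A>0$ and $\gamma\in(0,1]$, and the set $\Theta$ are known.

A triple $(\theta,\omega_T,a_T)$ satisfying Assumption 1 is a *scenario*. A *vertical segment* is a nondegenerate segment of $\mathbb R^{15}$ parallel to $(\nu,0,0)$. A *vertical family* consists of scenarios with the same platform signals whose initial states form a vertical segment.

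**Definition 1.** A *guidance law* chooses a locally integrable input $u$ as a non-anticipative measurable function of the data and an independent random seed. An *observer* is any estimate $\hat p(t)$ measurable with respect to the same information.

A guidance law and a scenario determine a probability law $\mathbb P_\theta$ through (2)–(3). For the analysis, we continue these equations after contact, setting $y=0$ when $p=0$.

**Definition 2.** An *$\varepsilon$-landing by time $T$* is the event $\{\tau\le T,\ |\dot h(\tau)|\le\varepsilon\}$.

## 4 Lower bounds

In this section the input need not be bounded. The UAV may know $v_0$, $G$ and the entire future of the platform signals, so an exact normal measurement adds no information. Put

$$\kappa=\begin{cases}\pi/2-\log4<0.185&\text{if }n\equiv\nu\text{ (level deck)},\\ 1+2\log(1/\gamma)&\text{otherwise.}\end{cases}$$

### 4.1 Reduction to an unknown height

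Fix a guidance law and a vertical segment of initial states above the deck. Measure time in units of $\sigma^2$, which makes $\sigma=1$. Choose the length unit so that the initial positions are $p_0-z\nu$ for $z\in[0,2]$.

The relative position is then $p_z=X-z\nu$, where $X$ is a functional of the data that does not depend on $z$. Write $y_z$, $\tau_z$ and $\mathbb P_z$ for the corresponding bearing, contact time and probability law. These are defined for every real $z$. Set

$$m=\frac{n^\top X}{n^\top\nu},\qquad m_*(t)=\min_{0\le s\le t}m(s),\qquad H_z(t)=m_*(t)-z,$$

with $m_*(t)=m(0)$ for $t<0$. The function $m$ is $C^1$, $m(0)>2$, and the height equals $(n^\top\nu)(m-z)$. Contact therefore occurs when $m$ first reaches $z$, and

$$\|p_z\|\ge\gamma(m-z).\tag{4}$$

The next lemma limits what the camera can reveal about $z$.

**Lemma 3.** *(a) At any time when $m>z$,*
$$\int_0^{m-z}\tfrac12\|y_z-y_{z+\Delta}\|^2\,\frac{d\Delta}\Delta\le\kappa.$$

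*(b) Let $T$ be sufficiently large in terms of $\gamma$ and $m(0)$. Let $1\le t\le T$ and $H>0$. If $\mathcal A$ is an $\mathcal F_t$-measurable random closed set with $|\mathcal A|\le3HT^{-6}$, then*
$$\int_0^1\mathbb P_z\big(z\in\mathcal A,\ H_z(t-1)\ge H\big)\,dz\le T^{-4}.$$

Part (a) gives a total information budget $\kappa T$, shared among all scales $\Delta$. If there are $L$ scales, a typical one receives at most about $\kappa T/L$. This suggests a collision risk of about $Le^{-\kappa T/L}$. The following lemma makes the count rigorous. Its main step is to show that a single collision is not counted at too many scales.

**Lemma 4.** *Fix $\alpha\in(0,1/3)$. For $L$ sufficiently large and $e^{-L^3}\le\delta\le1$, let*
$$T=\left\lfloor\frac{1-3\alpha}{\kappa}L\log\frac L\delta\right\rfloor,\qquad 0\le\varepsilon_1\le e^{-L}T^{-7}.$$
*Let $\mathcal C_z=\{\tau_z\le T,\ |\dot m(\tau_z)|>\varepsilon_1\}$ be the event of a hard contact. If $\mathbb P_z(\mathcal C_z)\le\delta$ for all $z\in[0,2]$, then*
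$$\int_0^1\mathbb P_z\big(\{H_z(T)<e^{-L}\}\setminus\mathcal C_z\big)\,dz\le CL^{-\alpha^2/4}.$$
*The constant $C$ and the threshold on $L$ depend only on $\alpha,\gamma,\kappa$ and $m(0)$.*

### 4.2 Convergence rate and landing time

Both theorems are stated in the original units.

**Theorem 1.** *Fix $v_0$, $G$ and continuous platform signals such that $n^\top\nu\ge\gamma$. Fix any guidance law and any observer. For Lebesgue-almost every $p_0$ above the deck, the following holds almost surely on the event $\{\tau=\infty\}$:*

$$\min\{h(t),\ \|\hat p(t)-p(t)\|\}\ge\exp\left(-(\kappa+o(1))\frac{t}{\sigma^2\log t}\right)$$

*as $t\to\infty$ through the integers. In particular, for such $p_0$, exponential convergence without contact has probability zero.*

*Proof.* By Fubini's theorem and a countable covering of each vertical line, it suffices to treat almost every $z\in[0,1]$ in the setting of Section 4.1.

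Apply Lemma 4 with $\delta=1$, $\varepsilon_1=0$ and $L_j=(1+\alpha)^j$, and call the resulting times $T_j$. The hypothesis on $\mathcal C_z$ is vacuous, and the bounds are summable in $j$. Apply the Borel–Cantelli lemma to the measure $dz\,\mathbb P_z$. On $\{\tau_z=\infty\}$, it gives $H_z(T_j)\ge e^{-L_j}$ for all large $j$.

For $T_{j-1}\le t\le T_j$, monotonicity of $H_z$ yields
$$-\log H_z(t)\le L_j\le\left(\frac{1+\alpha}{1-3\alpha}+o(1)\right)\frac{\kappa t}{\log t}.$$
Letting $\alpha\to0$ along a sequence proves the bound for $H_z$, and hence for $h\ge\gamma H_z$.

Next set $\hat z=\nu^\top(X-\hat p)$, so that $\|\hat p-p_z\|\ge|\hat z-z|$. At each large sampling time $t$, use Lemma 3(b) with
$$T=t,\qquad H=e^{-(\kappa+\alpha)t/\log t},\qquad\mathcal A=[\hat z-Ht^{-6},\ \hat z+Ht^{-6}].$$
The bounds $t^{-4}$ are summable over these equally spaced times. By the first part, $H_z(t-1)\ge H$ eventually on $\{\tau_z=\infty\}$. Hence $|\hat z-z|>Ht^{-6}$ eventually. Let $\alpha\to0$ and restore the units. ∎

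**Theorem 2.** *Fix a vertical family and $\alpha_0>0$. Let $\varepsilon$ be sufficiently small, $L=\log(1/\varepsilon)$ and $e^{-L^2}\le\delta\le1/2$. Suppose that a guidance law achieves an $\varepsilon$-landing by time $T$ with probability at least $1-\delta$ in every scenario of the family. Then*
$$T\ge\frac{1-\alpha_0}{\kappa}\,\sigma^2L\log\frac L\delta.$$
*For a level deck and small $\varepsilon$, this gives $T\ge5.4\,\sigma^2L\log(L/\delta)$.*

*Proof.* At contact, $\dot h=(n^\top\nu)\dot m$. In the units of Section 4.1, an $\varepsilon$-landing therefore has $|\dot m(\tau_z)|\le\varepsilon_1:=C'\varepsilon$, with $C'$ independent of $\varepsilon$ and $\delta$.

Apply Lemma 4 with $L'=(1-\alpha)L$ in place of $L$, and call its horizon $T'$. Since $T'=O(L^3)$, the condition on $\varepsilon_1$ holds for small $\varepsilon$. A hard contact excludes an $\varepsilon$-landing, so $\mathbb P_z(\mathcal C_z)\le\delta$.

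If $T\le\sigma^2T'$, every successful landing has $H_z(T')\le0$ and lies outside $\mathcal C_z$. Lemma 4 then gives $1/2\le C(L')^{-\alpha^2/4}$, which is false for small $\varepsilon$. Thus $T>\sigma^2T'$. Choosing $\alpha$ small proves the claim. ∎

**Remark 1.** Both theorems remain true if the UAV also has a full position sensor $dY'=p\,dt+\sigma'dW'$, with independent noise and $\sigma'>0$. After the known term $X\,dt$ is subtracted, this sensor adds $O(\Delta^2t)$ to the quantity $I(t)$ that compares $z$ with $z+\Delta$. In the proof of Lemma 3(b), this only increases the constant $J$. In the proof of Lemma 4, it adds $O(1/T)$ to the right side of (14). The rest is unchanged.

## 5 Guidance and observer design

The UAV maintains a convex set of candidate initial states. It circles above the predicted deck center at a height proportional to its present uncertainty, and it cuts the set using the bearings it collects.

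Choose the length unit so that $A=1/2$, and define
$$K_1=\operatorname{conv}\Theta+\{(x\nu,0,0):|x|\le1\}.$$
Convex combinations of rotations have operator norm at most one. Hence $\|\ddot\Phi\theta'\|\le1/2$ for $\theta'\in K_1$, and $\|\ddot\Phi w\|\le1$ for $w\in K_1-K_1$. For compact $K\subset K_1$, measure the uncertainty by

$$r_K(t)=\max_{w\in K-K}\big(\|\Phi(t)w\|+\|\dot\Phi(t)w\|^2\big)^{1/2}.$$

### 5.1 Approach trajectory

Fix a smooth loop $y^\star:[0,1]\to\mathrm S^2$ that goes once around a small circle through $\nu$. Choose it to start and end at $\nu$ with zero velocity, and to satisfy $\|y^\star-\nu\|\le\gamma/2$. Its image spans $\mathbb R^3$, so it is not everywhere parallel to any nonzero affine function $a+sb$. By compactness, there is $\mu=\mu(\gamma)\in(0,1]$ such that

$$\int_0^1\|\pi_{y^\star(s)}(a+sb)\|^2ds\ge\mu^2(\|a\|+\|b\|)^2\qquad(a,b\in\mathbb R^3).\tag{5}$$

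This is a position–velocity Gramian bound of the kind used in [1, Lemma 2], here on a window that will be rescaled.

Choose $0<c\le\min\{\mu,\gamma,1/5\}$ so small that

$$M=\frac{2\cdot10^5\cdot120^3}{\mu^2c^2},\qquad\beta=\frac{\mu^2c^2}{120^3M^2}\qquad\text{satisfy}\qquad c\int_0^215\log_2\Big(1+\frac4{\beta x^2}\Big)dx\le\frac14.\tag{6}$$

This is possible because the integral is $O(\log(1/c))$. These constants depend only on $\gamma$, and they satisfy $M>72/\gamma$ and $10^5/M^3=\beta/2$.

The flight is divided into *stages* $k=1,2,\ldots$, each with a set $K_k$ and a point $\hat\theta_k\in K_k$. Each stage consists of *turns*, numbered consecutively over the whole flight. We prescribe $U$ and apply $u=\ddot U$. Let $\chi(s)=3s^2-2s^3$.

**Initial climb.** For $0\le t\le t_1:=1$, set
$$U(t)=\chi(t)\big(Mr_0^2\nu-\Phi(t)\hat\theta_1\big),$$
where the constant $r_0\ge r_{K_1}(0)+3/2$ is fixed in Lemma 5. Put $\vartheta_0=\hat\theta_1$.

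**Turn $i$, in stage $k$.** Define
$$r_i=\max\{r_{K_k}(t_i),\ r_{i-1}/2\},\qquad t_{i+1}=t_i+cr_i,\qquad\vartheta_i=\hat\theta_k.$$
For $t\in[t_i,t_{i+1}]$, evaluate $\chi$ and $y^\star$ at $s=(t-t_i)/(cr_i)$, and set

$$\rho=M\big((1-\chi)r_{i-1}^2+\chi r_i^2\big),\qquad\vartheta=(1-\chi)\vartheta_{i-1}+\chi\vartheta_i,\qquad U=\rho y^\star-\Phi\vartheta.\tag{7}$$

Call the turn *measuring* if $r_i=r_{K_k}(t_i)$. Stage $k$ ends after the first turn that brings the total duration of its measuring turns to at least
$$\ell_k=8\sigma^2\beta^{-2}\log(60k^2/\delta).$$
Write $\mathcal I_k$ for the union of these measuring turns, and $T_k$ for the end time of the stage.

### 5.2 Set-valued observer

At the start of stage $k$, choose $w_1,\ldots,w_{15}\in K_k-K_k$ so that every element of $K_k-K_k$ is a combination of them with coefficients in $[-1,1]$. This is a barycentric spanner [15]. To obtain one, choose in $K_k-K_k$ a basis of its span with maximal absolute determinant, apply Cramer's rule, and pad with zeros.

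At the end of the stage, form the affine functions

$$S_j(\theta')=\int_{\mathcal I_k}g_j^\top\left(\frac{U+\Phi\theta'}\rho\,dt-dY\right),\qquad g_j=\frac{\pi_{y^\star}\Phi w_j}\rho,$$

and update

$$K_{k+1}=\{\theta'\in K_k:\ |S_j(\theta')|\le\beta|\mathcal I_k|\ \text{ for }j=1,\ldots,15\}.\tag{8}$$

If this set contains no vertical segment, keep $K_{k+1}=K_k$ instead. All choices are made lexicographically, so they are measurable. The weights $g_j$ are piecewise $C^1$, so integration by parts defines $S_j$ for every observed path.

**Lemma 5.** *There is a choice of $r_0$, depending only on the known quantities in Assumption 1, for which the following statements hold on every sample path.*

*(a) Each stage has finitely many turns, and $r_{i-1}/2\le r_i\le2r_{i-1}$.*

*(b) The input is bounded by a constant independent of $\sigma$, $\delta$ and the scenario.*

*(c) If $\theta\in K_k$, there is no contact up to time $T_k$. Moreover, during each turn $i$ of that stage,*

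$$\|p/\rho-y^\star\|\le36/M,\qquad\|p(t_i)\|\le5Mr_i^2,\qquad\|\dot p(t_i)\|\le3r_i.\tag{9}$$

The uncertainty may grow between updates, for example when the platform starts a new maneuver. The next lemma bounds the total cost of such setbacks.

**Lemma 6.** *Let $0<\delta\le1/2$. In every scenario, with probability at least $1-\delta$, one has $\theta\in K_k$ and*

$$T_k\le2+2r_0+12k\ell_k\tag{10}$$

*for all $k$. On the same event, for every $k\ge15$, some measuring turn in the first $k$ stages has*

$$r_i\le\bar r_k:=\sqrt{8/\beta}\,(r_0+T_k)\,2^{-k/30}.\tag{11}$$

*Lemmas 5 and 6 remain true if, from some stage on, the update (8) also fixes the attitude component at its true value.*

### 5.3 Closed-loop performance

**Theorem 3.** *Under Assumption 1, there is a constant $C_\gamma$, depending only on $\gamma$, with the following properties.*

*(i) Let $\varepsilon$ be sufficiently small in terms of $\sigma$ and the known quantities. Let $L=\log(1/\varepsilon)$ and $e^{-L^2}\le\delta\le1/2$. One guidance law, using only the IMUs and the noisy bearing, achieves*
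$$\tau\le C_\gamma\sigma^2L\log(L/\delta),\qquad\max\{|\dot h(\tau)|,\|p(\tau)\|,\|\dot p(\tau)\|\}\le\varepsilon$$
*with probability at least $1-\delta$ in every scenario.*

*(ii) Suppose also that the normal is measured exactly and that $n$ is not constant. For each $\delta\in(0,1/2]$, there are a guidance law and estimates $\hat p,\hat v$ such that, with probability at least $1-\delta$, no contact occurs and*
$$\|\hat p(t)-p(t)\|+\|\hat v(t)-\dot p(t)\|\le\exp\left(-\frac t{C_\gamma\sigma^2\log t}\right)$$
*for all sufficiently large $t$.*

*In both cases, the input bound is independent of $\sigma$, $\varepsilon$ and $\delta$.*

*Proof.* Work on the event of Lemma 6.

(i) Let $\varepsilon'=c'\varepsilon$, for a small constant $c'$. Follow (7) until the first time $t_i$ at which $r_i\le\varepsilon'$. From then on, apply $u=-3\nu/\gamma$.

For $k=\lceil44L\rceil$, (10) gives $T_k=O(L^3)$. Since $(44/30)\log2>1$, (11) gives $\bar r_k=o(\varepsilon)$. The switch therefore occurs before the time $T_k$ of the uninterrupted flight. For small $\varepsilon$, (10) bounds this time by $\sigma^2L\log(L/\delta)$ times a constant depending only on $\gamma$. By Lemma 5, no contact precedes the switch.

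After the switch, (9) and $\|a_T\|\le1/2$ give
$$h(t_i+s)\le5M\varepsilon'^2+3\varepsilon's-\tfrac32s^2+\tfrac14s^2.$$
The right side is negative at $s=3\sqrt M\varepsilon'$, so contact occurs by then. Until contact, $\|\dot p\|=O(\varepsilon')$ and $\|p\|=O(\varepsilon'^2)$, with constants depending only on $\gamma$. Finally, $|\dot h|\le\|\dot p\|+\Omega\|p\|$. A small enough $c'$ gives all three terminal bounds in the original units.

(ii) Since $n$ is not constant and $n^\top\nu>0$, it takes two non-parallel values. These determine $G$ in finite time through $n=GZe_3$. From then on, impose this value in (8), and follow (7) forever. By Lemma 5, no contact occurs.

For $T_k\le t<T_{k+1}$, put
$$\hat p=U+\Phi\hat\theta_{k+1},\qquad\hat v=\dot U+\dot\Phi\hat\theta_{k+1}.$$
For large $k$, the vector $w=\hat\theta_{k+1}-\theta$ has zero attitude component, so $\Phi w$ is affine in time. The sets are nested, so at the turn supplied by (11),
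$$\|\Phi(t_i)w\|\le\bar r_k^2,\qquad\|\dot\Phi w\|\le\bar r_k.$$
The sum of the errors at time $t$ is thus at most $\bar r_k^2+(1+t)\bar r_k$. Applying (10) to $T_{k+1}>t$ gives $k\ge\beta^2t/(200\sigma^2\log t)$ for large $t$. Substitution in (11), with $T_k\le t$, completes the proof. ∎

Whenever the scenarios include a vertical family, Theorems 2 and 3(i) show that the least achievable landing deadline is $\Theta(\sigma^2L\log(L/\delta))$ in the stated range. The excitation condition on the normal in [1] implies that $n$ is not constant. Under that condition and Assumption 1, Theorems 1 and 3(ii) therefore identify the optimal order of the convergence exponent for the sensors of [1] with a noisy bearing.

## 6 Conclusion

With exact IMUs and a deck of bounded tilt, white bearing noise makes exponential convergence incompatible with avoiding contact, for almost every initial position. When the normal is exact and not constant, the loss is a factor of order $\log t$ in the exponent. The optimal soft-landing time is of order $\sigma^2L\log(L/\delta)$ for small $\varepsilon$ and $e^{-L^2}\le\delta\le1/2$. Unknown velocity, unknown attitude and unannounced bounded platform maneuvers affect only its constant.

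The results are asymptotic. The constant $C_\gamma$ and the input bound are very large, so the construction establishes the optimal order and is not a tuned flight controller. The exact leading constant remains open, as do the effects of IMU noise, communication delay and the UAV's attitude dynamics.

## Appendix A: Proofs

### Proof of Lemma 1

By Girsanov's theorem, $d\mathbb P/d\mathbb P'=\exp(I(\tau)+N_\tau)$ on $\mathcal F_\tau$. Here $N=\int(y-y')^\top(dY-y\,dt)$ is a $\mathbb P$-martingale with quadratic variation $2I$. Hence
$$\mathbb P(E,\ N_\tau\le a)\le e^{J+a}\mathbb P'(E).$$
For $s>0$, the variable $\exp(sN_\tau-s^2I(\tau))$ has mean one. Markov's inequality gives $\mathbb P(E,\ N_\tau>a)\le e^{-sa+s^2J}$. Take $s=a/(2J)$. ∎

### Proof of Lemma 2

Let $\tilde K_k$ be the closed $b/120$-neighborhood of $K_k$, and consider the direction of a $b$-cut. Over any perpendicular section, $\tilde K_k$ contains two cones whose heights sum to at least $b'$. Every such section therefore has 14-dimensional volume at most $15\operatorname{vol}(\tilde K_k)/b'$.

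The subset $\tilde K_{k+1}$ has width at most $b'/60+b/60\le b'/30$ in this direction. Its volume is thus at most half that of $\tilde K_k$. The volumes never increase, and they lie between those of balls of radii $b/120$ and $4+b/120$. This gives the stated bound on the number of halvings. ∎

### Proof of Lemma 3

(a) Write $H=m-z$. By (1) and (4),
$$\tfrac12\|y_z-y_{z+\Delta}\|^2\le\min\{2,\ 2\Delta^2/(\gamma H)^2\}.$$
Integration against $d\Delta/\Delta$ over $(0,H)$ gives $1+2\log(1/\gamma)$.

For a level deck, let $xH$ be the horizontal distance and put $w=1-\Delta/H$. Since $(x^2+w)^2\ge4x^2w$,
$$y_z^\top y_{z+\Delta}=\frac{x^2+w}{\sqrt{(x^2+w)^2+x^2(1-w)^2}}\ge\frac{2\sqrt w}{1+w}.$$
With $w=s^2$, the integral is therefore at most
$$\int_0^1\frac{(1-\sqrt w)^2}{(1+w)(1-w)}\,dw=\int_0^1\left(\frac2{1+s^2}-\frac2{1+s}\right)ds=\frac\pi2-\log4.$$

(b) Call the event in question $E_z$. It is empty unless $H\le m(0)$. Put $b=\gamma H/\sqrt{2T}$, and compare $z$ with $z'\in[z,z+b]$.

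On $E_z$, (1) and (4) show that $[0,t-1]$ contributes at most $1$ to $I(t)$. The last unit of time contributes at most $2$. Lemma 1, with $J=3$ and $a=\log T$, gives
$$\mathbb P_z(E_z)\le e^3T\,\mathbb P_{z'}(z\in\mathcal A)+e^{-(\log T)^2/12}.$$
Average over $z'$ and integrate over $z$. By Fubini's theorem, the first term contributes at most
$$\frac{e^3T}b\int_0^{1+b}\mathbb E_{z'}|\mathcal A|\,dz'=O(T^{-9/2}).$$
The total is at most $T^{-4}$ for large $T$. ∎

### Proof of Lemma 4

Set
$$\lambda=e^{-L},\qquad\Lambda=\log(L/\delta),\qquad J=(1-2\alpha)\Lambda,\qquad q=\lceil\Lambda^2\rceil,$$
and let $\mathcal D_z=\{H_z(T)<\lambda\}\setminus\mathcal C_z$. For large $L$, we have $T\ge L$, $\log T=O(\log L)$ and $\Lambda\ge\log L$.

The levels crossed slowly by time $t$ form the compact set
$$\Sigma_t=m\big(\{s\in[0,t]:|\dot m(s)|\le\varepsilon_1\}\big).$$
The inequality $|m(E)|\le\int_E|\dot m|$, valid for $C^1$ functions, gives

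$$|\Sigma_t|\le\varepsilon_1T\le\lambda T^{-6}\qquad(t\le T).\tag{12}$$

*Step 1: a successful descent rarely skips many scales at once.* For each integer $1\le i\le T$ and each $H\in\{\lambda,2\lambda,4\lambda,\ldots\}$ with $H\le m(0)$, apply Lemma 3(b) at time $i$ to
$$\mathcal A_{i,H}=\Sigma_i\cup[m_*(i)-2HT^{-6},\ m_*(i)].$$
There are at most $2T^2$ pairs. Let $\mathcal B_z$ be the union of the corresponding events. Then $\int_0^1\mathbb P_z(\mathcal B_z)\,dz\le2T^{-2}$.

Fix $z\in[0,1]$ and a path in $\mathcal D_z\setminus\mathcal B_z$. Let $i_*\le T$ be the first integer with $H_z(i_*)<\lambda$. For $1\le i\le i_*$, choose the value $H$ above with $H\le H_z(i-1)<2H$. Then $z\notin\mathcal A_{i,H}$.

A contact by time $i$ would not be hard, and so would put $z$ in $\Sigma_i$. Thus $H_z(i)>0$. Since $z$ also avoids the interval in $\mathcal A_{i,H}$,

$$H_z(i)>2HT^{-6}>T^{-6}H_z(i-1)\qquad(1\le i\le i_*).\tag{13}$$

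*Step 2: the same path would collide with many higher decks.* For a level $z'$ that is reached, define the descent during the preceding $q$ time units by
$$D_{z'}=m_*(\tau_{z'}-q)-z'.$$
For $\Delta\in[\lambda,1/T]$, write $t_\Delta=\tau_{z+\Delta}$ and
$$I_\Delta=\tfrac12\int_0^{t_\Delta}\|y_z-y_{z+\Delta}\|^2ds.$$
Define the event
$$E_{z,\Delta}=\mathcal C_{z+\Delta}\cap\{I_\Delta\le J\}\cap\{\Delta\le D_{z+\Delta}\le T^{6(q+1)}\Delta\}.$$
It belongs to $\mathcal F_{t_\Delta\wedge T}$.

Measure sets of scales by $d\Delta/\Delta$, so that the whole range has measure $L-\log T$. Along the fixed path, $t_\Delta\le i_*$ and $H_z(t_\Delta)=\Delta$. We bound the set of scales that violate each condition in $E_{z,\Delta}$.

- The upper bound on $D_{z+\Delta}$ always holds, by monotonicity and at most $q+1$ applications of (13).
- The lower bound holds whenever $t_\Delta-t_{2\Delta}\le q$. These differences are nonnegative, and their integral telescopes to at most $T\log2$. The exceptions therefore have measure at most $T/q=o(L)$.
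- The contact at $z+\Delta$ is hard unless $z+\Delta\in\Sigma_T$. By (12), the exceptions have measure at most $1$.
- Before $t_\Delta$, we have $\Delta<m-z$. Lemma 3(a) and Fubini's theorem give
$$\int_\lambda^{1/T}I_\Delta\,\frac{d\Delta}\Delta\le\kappa T.\tag{14}$$
Hence $I_\Delta>J$ on a set of measure at most $\kappa T/J\le(1-\alpha)L$.

For large $L$, the path therefore belongs to $E_{z,\Delta}$ for a set of scales of measure at least $\alpha L/2$. Consequently,

$$\frac{\alpha L}2\left(\int_0^1\mathbb P_z(\mathcal D_z)\,dz-2T^{-2}\right)\le\int_0^1\!\int_\lambda^{1/T}\mathbb P_z(E_{z,\Delta})\,\frac{d\Delta}\Delta\,dz.\tag{15}$$

*Step 3: each collision is counted at few scales.* Lemma 1, with $a=\alpha\Lambda$, gives
$$\mathbb P_z(E_{z,\Delta})\le e^{(1-\alpha)\Lambda}\,\mathbb P_{z+\Delta}(E_{z,\Delta})+e^{-\alpha^2\Lambda/4}.$$
In the first term, change variables to $z'=z+\Delta\in[0,2]$. For a fixed $z'$ and a fixed path, the condition on $D_{z'}$ confines $\Delta$ to a set of measure at most $6(q+1)\log T$. The path must also belong to $\mathcal C_{z'}$, which has $\mathbb P_{z'}$-probability at most $\delta$.

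The right side of (15) is thus at most
$$12\,\delta\,e^{(1-\alpha)\Lambda}(q+1)\log T+Le^{-\alpha^2\Lambda/4}.$$
Since $\delta e^\Lambda=L$, the first term is $O(L\Lambda^3e^{-\alpha\Lambda})$. Both terms are therefore $O(L^{1-\alpha^2/4})$. Dividing (15) by $\alpha L/2$ proves the lemma. ∎

### Proof of Lemma 5

For $w\in K_1-K_1$, the function $f=\|\Phi w\|+\|\dot\Phi w\|^2$ satisfies $|\dot f|\le3\|\dot\Phi w\|\le3\sqrt f$ almost everywhere. Hence every $r_K$ is $3/2$-Lipschitz. Shrinking $K$ cannot increase $r_K$.

Let $K^-$ be the set used in turn $i-1$, with $K^-=K_1$ for $i=1$. Then $r_{K^-}(t_i)\le(1+3c/2)r_{i-1}$, which gives the inequalities in (a). During turn $i$, it follows that $r_{K^-}\le(2+9c/2)r_i\le3r_i$. Thus

$$\|\Phi w\|\le9r_i^2,\qquad\|\dot\Phi w\|\le3r_i\qquad(w\in K^--K^-),\qquad\tfrac14Mr_i^2\le\rho\le4Mr_i^2.\tag{16}$$

Each $K_k$ contains a vertical segment, so $r_{K_k}$ has a positive lower bound. A non-measuring turn halves the scale, so every run of such turns is finite. Within a stage, measuring turns have durations bounded below. The stage therefore ends after finitely many turns, which completes (a).

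The functions $\chi$ and $y^\star$ have zero derivative at their endpoints. Hence $U$ is $C^1$, with $U(0)=\dot U(0)=0$. Within a turn,
$$u=\frac{d^2}{dt^2}(\rho y^\star)-\ddot\Phi\vartheta-2\dot\Phi\dot\vartheta-\Phi\ddot\vartheta.$$
Each derivative of $\chi$ or $y^\star$ contributes a factor $1/(cr_i)$. Apply (16) to $w=\vartheta_i-\vartheta_{i-1}$, and use $\|\ddot\Phi\vartheta\|\le1/2$. Every term is then bounded by a constant depending only on $\gamma$. During the climb, the input is bounded in terms of $r_0$ and the known quantities. This proves (b).

Let $h_{\min}=\min_\Theta h(0)>0$. On $[0,1]$, one constant $C$ bounds both $\|\Phi\hat\theta_1\|$ and the Lipschitz constant of $n^\top\Phi\theta$, over all scenarios. Choose $r_0$ so that $\gamma Mr_0^2-C>C^2/(4h_{\min})$. Since $\chi(t)\ge t^2$, during the climb
$$h(t)\ge h_{\min}-Ct+(\gamma Mr_0^2-C)t^2>0.$$

Now suppose $\theta\in K_k$. In every turn up to $T_k$, both $\theta$ and $\vartheta$ lie in $K^-$, and
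$$p=\rho y^\star+\Phi(\theta-\vartheta),\qquad\dot p(t_i)=\dot\Phi(t_i)(\theta-\vartheta_{i-1}).$$
The bounds (9) follow from (16). Finally, $h/\rho\ge\gamma/2-36/M>0$, which proves (c). ∎

### Proof of Lemma 6

*Step 1: the true state is retained.* Suppose that $\theta$ is an interior point of a vertical segment contained in $K_k$. This holds for $k=1$.

By (16), $\|g_j\|\le36/M\le1$. Since $g_j\perp y^\star$, (1) and (9) give
$$\big|g_j^\top(p/\rho-y)\big|=\big|\|p\|/\rho-1\big|\,\big|g_j^\top(y-y^\star)\big|\le\frac{36\cdot36\cdot72}{M^3}\le\frac\beta2.$$

The platform signals are deterministic, and no bearing collected during a stage is used before the stage ends. Conditionally on the data at its start, $\mathcal I_k$ and $g_j$ are therefore deterministic. The noise term $\sigma\int_{\mathcal I_k}g_j^\top dW$ is then a centered Gaussian with variance at most $\sigma^2|\mathcal I_k|$. The probability that any of the 15 noise terms has magnitude at least $\beta|\mathcal I_k|/2$ is at most
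$$30\exp\left(-\frac{\beta^2\ell_k}{8\sigma^2}\right)=\frac\delta{2k^2}.$$

Outside this event, $|S_j(\theta)|<\beta|\mathcal I_k|$ for all $j$. The set (8) then contains a vertical segment around $\theta$, so the update is accepted. Since $\sum_k\delta/(2k^2)<\delta$, this happens at all stages with probability at least $1-\delta$. We work on that event from now on.

*Step 2: every stage makes a deep cut.* Consider a measuring turn of scale $r=r_i$. Choose $w\in K_k-K_k$ such that $a=\Phi(t_i)w$ and $v=\dot\Phi(t_i)w$ satisfy $\|a\|+\|v\|^2=r^2$. For $s\in[0,1]$,
$$\|\Phi(t_i+crs)w-a-crs\,v\|\le c^2r^2/2,\qquad\|a\|+cr\|v\|\ge cr^2.$$
By (5) and $c\le\mu$, the root mean square of $\|\pi_{y^\star}\Phi w\|$ over the turn is at least $\mu cr^2/2$.

Expand $w$ in the spanner, use the Cauchy–Schwarz inequality, and recall that $\rho\le4Mr^2$. The mean of $\sum_j\|g_j\|^2$ over the turn is then at least $\mu^2c^2/(960M^2)$. Summing over the measuring turns, we find an index $j$ with
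$$\int_{\mathcal I_k}\|g_j\|^2dt\ge\frac{\mu^2c^2}{14400M^2}|\mathcal I_k|=120\beta|\mathcal I_k|.$$

The left side equals $S_j(\theta'+w_j)-S_j(\theta')$, and $w_j\in K_k-K_k$. Thus $S_j$ has range of length at least $120\beta|\mathcal I_k|$ on $K_k$, and at most $2\beta|\mathcal I_k|$ on $K_{k+1}$. The width in the direction of $\nabla S_j$ shrinks by a factor of at least $60$.

*Step 3: few cuts occur at large scales.* Give $\mathbb R^{15}$ the Euclidean norm
$$\|(x,v,G')\|_*^2=r_0^{-4}\|x\|^2+r_0^{-2}\|v\|^2+\|G'\|_F^2.$$
In this norm, $K_1$ has diameter at most $\sqrt{14}<4$, and $\Phi(t)$ has operator norm at most $(r_0+t)^2$.

Consider a stage that ends by time $T$ and whose measuring turns all have scale at least $r$. Its functions $S_j$ have gradient norm at most $|\mathcal I_k|(r_0+T)^2/r^2$. By Step 2, the stage is a $b$-cut with $b=120\beta r^2/(r_0+T)^2$. Lemma 2 bounds the number of such stages by

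$$N(r,T)=15\log_2\left(1+\frac{4(r_0+T)^2}{\beta r^2}\right).\tag{17}$$

Take $r$ to be the smallest measuring scale in the first $k$ stages. Then $k\le N(r,T_k)$, which gives (11) for $k\ge15$.

*Step 4: the elapsed time.* A run of non-measuring turns halves the scale at each turn. It therefore lasts no longer than the measuring turn before it, or than $cr_0$ if it directly follows the climb. Hence
$$T_k\le1+cr_0+2\sum_{l\le k}|\mathcal I_l|.$$

Call stage $l$ *long* if its last turn lasts more than $2\ell_l$. Any other stage has $|\mathcal I_l|\le3\ell_l$.

A long stage has only one measuring turn. Otherwise, by Lemma 5(a), its previous measuring turn would have lasted at least half as long as the last one, and would already have ended the stage.

Every measuring scale up to time $T_k$ is at most $r_0+3T_k/2\le2(r_0+T_k)$. By (17) and (6),
$$\sum_{l\le k,\ l\text{ long}}|\mathcal I_l|\le c\int_0^{2(r_0+T_k)}N(r,T_k)\,dr\le\frac{r_0+T_k}4.$$
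It follows that $T_k\le1+cr_0+6k\ell_k+(r_0+T_k)/2$, which implies (10).

Finally, imposing the true attitude only shrinks the sets. It preserves their convexity and the vertical segment around $\theta$. Every step above, and the proof of Lemma 5, therefore applies to that variant as well. ∎
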